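# The best patch shape for an additive Vanka-type smoother applied to the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the smoothing factor of additive Vanka relaxation depends on the shape of the patch. The setting is the standard finite difference Laplacian with standard coarsening, all translates of one patch, natural weights, and optimal damping. We show that the optimal smoothing factor is comparable to the surface-to-volume ratio of the patch. This holds for every patch in three or more dimensions and for every patch without holes in two dimensions, but it fails in one dimension. We then determine the asymptotically best convex patch in two dimensions. As the number of points $m$ grows, the smallest attainable smoothing factor is asymptotic to $(1-1/\sqrt2)\,m^{-1/2}$, and the axis-parallel square is the only optimal limiting shape. Diamonds, which generalize the vertex-wise patch, give $m^{-1/2}$. Convexity cannot simply be dropped: a sufficiently large square with suitably placed pairs of points removed has a smaller smoothing factor than the full square.

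## 1 Introduction

Let the Poisson equation $-\Delta u=f$ in $d$ dimensions be discretized on a uniform grid by the $(2d+1)$-point stencil

$$(A_hu)(x)=\frac1{h^2}\sum_{j=1}^d\big(2u(x)-u(x+he_j)-u(x-he_j)\big).$$

Multigrid [11] solves the resulting system efficiently if it is given a good smoother. Additive versions of Vanka relaxation [12] solve small problems on overlapping patches in parallel and average the corrections. Their main design choice is the patch.

Greif and He [2] found the optimal smoothing factors of two patches in closed form. In 1D, the element-wise patch (two points) gives $1/17$ and the vertex-wise patch (three points) gives $1/26$. In 2D, the element-wise patch (four points) gives $7/25$, whereas the vertex-wise patch (five points) gives only $9/23$. They remark on this reversal, which shows that size alone does not determine the quality of a patch. We ask which geometric property governs the smoothing factor, and which shape is best for a given number of points.

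Earlier analyses start from a prescribed patch. Farrell, He and MacLachlan [1] developed local Fourier analysis (LFA) for additive Vanka relaxation, and pointed out that their framework does not readily optimize the choice of patch. Pé de la Riva et al. [9] gave a general LFA for additive Schwarz smoothers and tabulated convergence factors for several block sizes and overlaps. Yovel, He and Treister [14] compared several small patches for the Helmholtz equation. Krzysik, Southworth and Philip [5] studied multiplicative smoothers on rectangular blocks for anisotropic diffusion. Other work optimizes the stencil of the smoother directly [3] or modifies the weights [10]. We are not aware of a lower bound that covers all patches, or of an optimality result for a shape.

We prove both. For $d\ge2$, no patch with $m$ points has a smoothing factor below $c_dm^{-1/d}$, and the factor is comparable to the surface-to-volume ratio, provided in 2D that there are no holes (Theorem 3.3). Among large convex patches in 2D, the square is asymptotically optimal (Theorem 3.7). This optimality fails if holes are allowed (Theorem 3.8), and its analogue for cubes fails in high dimensions (Section 3.7).

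Some of the tools are classical. The probabilistic view of Schwarz methods goes back to Lions [8]. Theorem 3.4 is a variant of the surface term in the multidimensional Szegő theorem of Widom [13] and Linnik [7], and we prove it by Kac's method [4]. Minimizing a direction-dependent surface energy at fixed volume is Wulff's problem for crystal shapes.

Section 2 defines the smoother, and Section 3 contains the analysis. Section 4 compares the asymptotics with small patches, and Section 5 concludes.

## 2 Vanka-type smoother with a general patch

The error operator does not depend on $h$, so we take $h=1$ and write $A=A_h$. A *patch* is a finite nonempty set $P\subset\mathbb Z^d$. Let $V_x$ be the restriction to $x+P$, and let $A_P=V_xAV_x^T$. Every grid point lies in $|P|$ translates of $P$. With the natural weights, the Vanka operator and the error operator are therefore

$$M=\frac1{|P|}\sum_{x\in\mathbb Z^d}V_x^TA_P^{-1}V_x,\qquad S=I-\omega MA .$$

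The element-wise patch of [2] belongs to the family of cubes $\{1,\dots,n\}^d$. The vertex-wise patch belongs to the family of diamonds $\{x:|x|_1\le n\}$.

We call $P$ *convex* if $P=\operatorname{conv}(P)\cap\mathbb Z^d$. The boundary $\partial P$ is the set of pairs of neighbors $(x,y)$ with $x\in P$ and $y\notin P$. A *hole* of a planar patch is a bounded component of $\mathbb Z^2\setminus P$ under nearest-neighbor adjacency.

## 3 Local Fourier analysis

Write $\iota^2=-1$. The symbol of $A$ is $a(\theta)=\sum_ja_j$, where $a_j=2-2\cos\theta_j$. We use the closed set of high frequencies

$$T^{\rm high}=\{\theta\in[-\pi,\pi]^d:\ \max_j|\theta_j|\ge\pi/2\},$$

extended periodically. On this set $2\le a\le4d$.

Let $\varphi(x)=e^{\iota\theta\cdot x}$ for $x\in P$. As in [1, 2], the symbol of $MA$ is

$$\lambda_P(\theta)=\frac{a(\theta)}{|P|}\,\varphi^*A_P^{-1}\varphi .$$

It is positive on $T^{\rm high}$. If $\lambda_{\min}$ and $\lambda_{\max}$ are its extreme values there, the optimal smoothing factor is

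$$\mu_{\rm opt}(P)=\min_\omega\max_{T^{\rm high}}|1-\omega\lambda_P|=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}. \tag{1}$$

Table 1 collects the asymptotic values obtained below.

**Table 1.** The optimal smoothing factor as $m=|P|\to\infty$.

| $d$ | Patch | Leading term of $\mu_{\rm opt}$ |
|---|---|---|
| 1 | interval | $m^{-2}$ |
| 2 | square (best convex shape) | $(1-1/\sqrt2)\,m^{-1/2}\approx0.293\,m^{-1/2}$ |
| 2 | diamond | $m^{-1/2}$ |
| 3 | cube | $Cm^{-1/3}$, with $0.50<C<0.78$ |
| 3 | diamond | $(9/2)^{1/3}m^{-1/3}\approx1.651\,m^{-1/3}$ |

### 3.1 The symbol as a sum over the boundary

Let $X_k$ be simple random walk on $\mathbb Z^d$, and let $\tau$ be its exit time from $P$. The elementary facts about this walk that we use can be found in [6].

**Theorem 3.1.** *For every patch, $0\le\lambda_P\le2$ and*

$$|P|\,a(\theta)\big(1-\lambda_P(\theta)\big)=\sum_{(x,y)\in\partial P}\Big(\cos\theta\cdot(x-y)-\mathbb E_x\cos\theta\cdot(X_\tau-y)\Big). \tag{2}$$

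*Proof.* Put $G=A_P^{-1}$ and $b(x)=\sum_{y:(x,y)\in\partial P}e^{\iota\theta\cdot y}$. Then $A_P\varphi=a\varphi+b$, so $aG\varphi=\varphi-Gb$. The vector $Gb$ solves the discrete Dirichlet problem with boundary data $e^{\iota\theta\cdot y}$, and hence $(Gb)(x)=\mathbb E_xe^{\iota\theta\cdot X_\tau}$.

It follows that $|P|(1-\lambda_P)=\varphi^*Gb$, which has modulus at most $|P|$. Using $aG\varphi=\varphi-Gb$ again gives

$$|P|\,a\,(1-\lambda_P)=\varphi^*b-b^*Gb,\qquad b^*Gb=\sum_{(x,y)\in\partial P}\mathbb E_xe^{\iota\theta\cdot(X_\tau-y)}. \tag{3}$$

Taking real parts yields (2). ∎

### 3.2 Intervals in 1D

Let $\Lambda_n$ be the maximum of $\sin^2\frac{(n+1)\theta}2\big/\sin^2\frac\theta2$ over $[\pi/2,\pi]$.

**Theorem 3.2.** *For an interval of $n$ points,*

$$\mu_{\rm opt}=\frac{\Lambda_n}{2(n+1)^2-\Lambda_n}\sim n^{-2}.$$

*Proof.* A walk started at an endpoint exits at the opposite end with probability $1/(n+1)$. Thus (2) gives

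$$\lambda_P(\theta)=\frac{n+1}n\left(1-\frac{\sin^2\frac{(n+1)\theta}2}{(n+1)^2\sin^2\frac\theta2}\right).$$

The last quotient has a zero in $[\pi/2,\pi]$, so the formula follows from (1). Finally, $\Lambda_n\to2$. ∎

The values $\Lambda_n=2,\,1,\,32/27$ for $n=1,2,3$ recover the factors $1/3$, $1/17$ and $1/26$ in [2]. The decay is quadratic because the walk usually leaves a long interval through the edge by which it entered. In higher dimensions it can move along the boundary, and the rate changes.

### 3.3 Arbitrary patches in two or more dimensions

For $d\ge3$, put $\partial^*P=\partial P$. For $d=2$, let $\partial^*P$ consist of those $(x,y)\in\partial P$ for which $y$ does not belong to a hole.

**Theorem 3.3.** *For each $d\ge2$ there is a constant $c_d>0$ such that every patch satisfies*

$$c_d\frac{|\partial^*P|}{|P|}\le\mu_{\rm opt}(P)\le\frac{|\partial P|}{|P|}.$$

*In particular, $\mu_{\rm opt}(P)\ge c_d|P|^{-1/d}$.*

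*Proof.* The upper bound follows from (2) with $\omega=1$, since $a\ge2$ on $T^{\rm high}$.

For the lower bound, put

$$\kappa(z)=\sum_{(x,y)\in\partial P}\mathbb P_x(X_\tau=y+z).$$

This function is even, because $b^*Gb$ in (3) is real. We bound $\sum_{|z|_1\ge2}\kappa(z)$ from both sides.

*Step 1: the bound from above.* Define

$$D(\theta)=|P|\,a(\theta)\Big(\lambda_P(\theta)-\tfrac12(\lambda_{\max}+\lambda_{\min})\Big).$$

By (2), $D$ is a trigonometric polynomial whose Fourier coefficient at $z$ equals $\kappa(z)\ge0$ whenever $|z|_1\ge2$. Also $D(0)=0$. By (1) and $\lambda_P\le2$, we have $|D|\le\delta:=8d|P|\mu_{\rm opt}$ on $T^{\rm high}$.

Write $D(s,t)=D(s,t,0,\dots,0)$. First,

$$\sum_{z_1,z_2\ \rm odd}\kappa(z)=\tfrac14\big(D(0,0)-D(\pi,0)-D(0,\pi)+D(\pi,\pi)\big)\le\delta .$$

Next, for every $s$,

$$\sum_{j=0}^3(-1)^jD(s,j\pi/2)=4\sum_{z_2\equiv2\ ({\rm mod}\ 4)}\kappa(z)e^{\iota sz_1}.$$

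The coefficients on the right are nonnegative, so the modulus is largest at $s=0$. There it is at most $3\delta$. The terms with $j=1,2,3$ are evaluated at high frequencies, and hence $|D(s,0)|\le6\delta$ for all $s$, including the low frequencies.

The Fourier coefficients of $D(\cdot,0)$ thus have modulus at most $6\delta$, and they sum to zero. Removing the three central ones gives $\sum_{|z_1|\ge2}\kappa(z)\le18\delta$.

The same bounds hold for every pair of coordinates. If $|z|_1\ge2$, then $z$ has a coordinate of modulus at least 2, or it has two odd coordinates. Therefore

$$\sum_{|z|_1\ge2}\kappa(z)\le(18d+d^2)\,\delta . \tag{4}$$

*Step 2: the bound from below.* Fix $(x,y)\in\partial^*P$ and let $B=\{v:|v-y|_1\le1\}$. We show that $\mathbb P_x(X_\tau\notin B)\ge p_d>0$.

For $d\ge3$, the walk may step to $2x-y$ and then avoid $B$ forever. By transience, this event has a positive probability that depends only on $d$. On this event $X_\tau\notin B$.

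For $d=2$, the component of $y$ in $\mathbb Z^2\setminus P$ is unbounded, so there is a point $y'\notin P$ with $|y'-y|_1=2$. Step from $x$ to $2x-y$, follow the ring $|v-y|_\infty=2$, and step to $y'$ if necessary. This path has at most ten steps and avoids $B$ after its start. A walk that follows it has $X_\tau\notin B$, so we may take $p_2=4^{-10}$.

The sum in (4) is therefore at least $p_d|\partial^*P|$, which proves the lower bound.

Finally, each coordinate line that meets $P$ contributes at least two edges to $\partial^*P$. The Loomis–Whitney inequality then gives $|\partial^*P|\ge2d|P|^{1-1/d}$. ∎

### 3.4 Large convex patches

To compare shapes we need sharp constants. For $\theta\in T^{\rm high}$ and $\nu\in\mathbb R^d$, define

$$\sigma(\nu,\theta)=\frac1{2\pi}\int_0^\infty\log\frac{a(\theta+s\nu)\,a(\theta-s\nu)}{a(\theta)^2}\,\frac{ds}{s^2}. \tag{5}$$

This function is even and positively homogeneous of degree one in $\nu$. For a convex body $K$ with volume $|K|>0$ and outer unit normal $\nu$, put

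$$\Sigma_K(\theta)=\frac1{|K|}\int_{\partial K}\sigma(\nu,\theta)\,dS .$$

We write $\operatorname{osc}$ for the maximum minus the minimum over $T^{\rm high}$.

**Theorem 3.4.** *Let $d\ge2$, let convex bodies $K_n$ converge to $K$ in the Hausdorff metric, and let $L_n\to\infty$. For $P_n=L_nK_n\cap\mathbb Z^d$, we have $L_n(1-\lambda_{P_n})\to\Sigma_K$ uniformly on $T^{\rm high}$. Consequently,*

$$L_n\,\mu_{\rm opt}(P_n)\to\tfrac12\operatorname{osc}\Sigma_K .$$

*Proof. Step 1: a lattice count.* For a finite set $\Gamma\subset\mathbb Z^d$ containing $0$, we claim that

$$L_n^{1-d}\,\#\{x\in P_n:x+\Gamma\not\subset P_n\}\to\int_{\partial K}\max_{z\in\Gamma}z\cdot\nu\,dS. \tag{6}$$

Let $m_n^\Gamma$ be the measure that puts mass $L_n^{1-d}$ at $x/L_n$ for each point $x$ counted in (6).

Suppose first that $\Gamma=\{0,z\}$ with $z\ne0$. By convexity, exactly one point is counted on each progression $x+\mathbb Zz$ that meets $P_n$. These progressions project onto a periodic subset of $z^\perp$ whose density, with multiplicity, is $|z|$. Over compact subsets of the interior of the projection of $K$, the scaled points converge uniformly to the endpoints in direction $z$ of the chords of $K$. The remaining progressions carry arbitrarily little mass. Thus $m_n^{\{0,z\}}$ converges weakly to $(z\cdot\nu)_+dS$.

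For general $\Gamma$, fix $z\in\Gamma$. If $x$ is counted, then either $x+z\notin P_n$, or $x+z$ is counted for $\{0,z'-z\}$ with some $z'\in\Gamma$. Every weak limit of $m_n^\Gamma$ therefore has a density with respect to $dS$ that lies between

$$(z\cdot\nu)_+\qquad\text{and}\qquad(z\cdot\nu)_++\sum_{z'\in\Gamma}((z'-z)\cdot\nu)_+ .$$

At each boundary point, choosing $z$ to maximize $z\cdot\nu$ makes these bounds equal. This proves (6).

*Step 2: a shifted operator.* For $\varepsilon\ge0$ and $P=P_n$, put

$$a_\varepsilon=a+\varepsilon,\qquad G_\varepsilon=(A_P+\varepsilon I)^{-1},\qquad E_\varepsilon(\theta)=|P|-a_\varepsilon\varphi^*G_\varepsilon\varphi .$$

Let $\varepsilon>0$, $q=2d/(2d+\varepsilon)$ and $\chi=1-a/(2d)$, and start the walk at $0$. The Neumann series for $G_\varepsilon$ gives

$$E_\varepsilon=(1-q\chi)\sum_{k\ge0}q^k\,\mathbb E\Big[e^{\iota\theta\cdot X_k}\,\#\{x\in P:x+\{X_0,\dots,X_k\}\not\subset P\}\Big].$$

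The count is at most $k|\partial P|=O(kL_n^{d-1})$. We may therefore apply (6) term by term, uniformly in $\theta$.

Kac's identity [4] states that, for real numbers $u_1,\dots,u_k$, the quantities

$$\max_{0\le j\le k}(u_1+\dots+u_j)\qquad\text{and}\qquad\sum_{j=1}^k\frac{(u_1+\dots+u_j)_+}j$$

have the same average over all orderings of the $u_j$. Since $X_k$ does not depend on the order of the steps,

$$\mathbb E\big[e^{\iota\theta\cdot X_k}\max_{j\le k}X_j\cdot\nu\big]=\sum_{j=1}^k\frac{\chi^{k-j}}j\,\mathbb E\big[e^{\iota\theta\cdot X_j}(X_j\cdot\nu)_+\big].$$

Summing over $k$ and taking real parts, we obtain $L_n^{1-d}E_\varepsilon\to\int_{\partial K}\sigma_\varepsilon\,dS$, where

$$\sigma_\varepsilon(\nu,\theta)=\sum_{j\ge1}\frac{q^j}{2j}\,\mathbb E\big[|X_j\cdot\nu|\cos\theta\cdot X_j\big].$$

Now insert $|u|=\frac2\pi\int_0^\infty(1-\cos us)s^{-2}ds$ and $\sum_j(q\chi)^j/j=-\log\frac{a_\varepsilon}{2d+\varepsilon}$. This shows that $\sigma_\varepsilon$ is given by (5) with $a_\varepsilon$ in place of $a$.

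*Step 3: removal of the shift.* As in (3), $a_\varepsilon E_\varepsilon=\varphi^*b-b^*G_\varepsilon b$. The entries of $G_0-G_\varepsilon$ are nonnegative, and each $|b(x)|$ is largest at $\theta=0$. Hence

$$|a_\varepsilon E_\varepsilon(\theta)-aE_0(\theta)|\le\varepsilon E_\varepsilon(0).$$

For unit $\nu$,

$$\sigma_\varepsilon(\nu,0)\le\frac1\pi\int_0^\infty\log\Big(1+\frac{s^2}\varepsilon\Big)\frac{ds}{s^2}=\varepsilon^{-1/2}.$$

Thus $\limsup_nL_n^{1-d}\varepsilon E_\varepsilon(0)=O(\sqrt\varepsilon)$.

Moreover, $\sigma_\varepsilon\to\sigma$ uniformly for unit $\nu$ and $\theta\in T^{\rm high}$. For $s\le1$ this holds because $a(\theta\pm s\nu)$ stays away from zero. For $s\ge1$, choose $j$ with $|\nu_j|\ge d^{-1/2}$ and use $a(\theta\pm s\nu)\ge2-2\cos(\theta_j\pm s\nu_j)$, whose logarithm is periodic and locally integrable.

Let $n\to\infty$ and then $\varepsilon\to0$. Since $E_0=|P|(1-\lambda_P)$ and $|P_n|\sim L_n^d|K|$, the first claim follows. The second follows from (1). ∎

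For the two families of Section 2, the integral (5) is elementary. Suppose that $a(\theta+s\nu)=B-B'\cos(s+s_0)$ with $B\ge B'\ge0$. Expanding the logarithm in its Fourier series and summing the resulting Poisson kernel gives

$$\sigma(\nu,\theta)=\frac{\sqrt{B^2-B'^2}}{2a(\theta)}-\frac12 . \tag{7}$$

For $\nu=e_j$, we have $B=2+a-a_j$ and $B'=2$. Hence the unit cube $Q$ satisfies

$$\Sigma_Q=\frac1a\sum_{j=1}^dg(a-a_j)-d,\qquad g(u)=\sqrt{u(u+4)}. \tag{8}$$

Define

$$c=2-\frac2{\sqrt3}\approx0.845299,\qquad t=\arccos c,\qquad\Theta=\{(\pm\tfrac\pi2,\pm t),\,(\pm t,\pm\tfrac\pi2)\},$$

where the signs are independent.

**Theorem 3.5.** *For squares in 2D, $|P|^{1/2}\mu_{\rm opt}\to1-1/\sqrt2$ as the size grows. For diamonds in any dimension $d\ge2$,*

$$|P|^{1/d}\mu_{\rm opt}\to\frac d{(d!)^{1/d}}\sqrt{\frac{d-1}2}.$$

*Proof.* Let $d=2$. On $[0,4]$ we have $g(u)\ge\sqrt2\,u$, with equality only at the endpoints. So $\Sigma_Q$ has minimum $\sqrt2-2$, attained exactly at $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$ modulo $2\pi$.

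The strictly concave function $g(u)-2u$ has maximum $4-2\sqrt3$, attained at $u=2-2c$. On $[2,4]$ its maximum is $2\sqrt3-4$, attained at $u=2$. At a high frequency, one of $a_1,a_2$ lies in $[2,4]$. Hence $\Sigma_Q$ has maximum $0$, attained exactly on $\Theta$. This proves the first claim.

For $K=\{|x|_1\le1\}$ and $\nu\in\{\pm1\}^d$, formula (7) applies with $B=2d$ and $B'=2|\zeta|$, where $\zeta=\sum_je^{\iota\nu_j\theta_j}$. Each facet has area $\sqrt d/(d-1)!$, and $|K|=2^d/d!$. Therefore

$$\Sigma_K=\frac da\operatorname*{mean}_\nu\sqrt{d^2-|\zeta|^2}-\frac d2 .$$

The mean of $|\zeta|^2$ is $(d-a/2)^2+\sum_j\sin^2\theta_j$, and $\sum_j\sin^2\theta_j\ge a-a^2/4$. By Jensen's inequality, the first term of $\Sigma_K$ is at most

$$d\sqrt{(d-1)/a}\le d\sqrt{(d-1)/2}.$$

This value is attained at $(\pi/2,0,\dots,0)$, and the term vanishes at $(\pi,\dots,\pi)$. Theorem 3.4 completes the proof. ∎

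In 2D the constant for diamonds is 1. To match a large square, a diamond therefore needs asymptotically $6+4\sqrt2\approx11.7$ times as many points. The ranking of the two small patches in [2] persists for large patches.

### 3.5 The best convex patch in 2D

We test an arbitrary shape at the frequencies that are extremal for the square. Put

$$\gamma(\nu)=\frac18\sum_{\theta\in\Theta}\sigma(\nu,\theta)-\sigma(\nu,(\pi,\pi)).$$

This function is invariant under sign changes and under exchange of the coordinates. By the preceding proof, $4\gamma(e_1)=2-\sqrt2$. The main estimate says that an oblique boundary costs at least as much as its horizontal and vertical projections together.

**Lemma 3.6.** *For all $\nu\in\mathbb R^2$, we have $\gamma(\nu)\ge\frac{2-\sqrt2}4\,(|\nu_1|+|\nu_2|)$.*

*Proof.* By symmetry and homogeneity, it suffices to show that

$$Z(N):=16\big(\gamma(N,1)-\gamma(N,0)-\gamma(0,1)\big)\ge0\qquad\text{for all }N\ge1.$$

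*Step 1: separation of variables.* Define

$$Y(\xi)=\frac{1-\cos\xi}{3+\cos\xi},\qquad U(\xi)=\frac{\sin^2\xi}{4-3\sin^2\xi},\qquad w_\pm(\eta)=3-\frac4{(2-\cos(t\pm\eta))^2}.$$

Then $Y,U\in[0,1]$ and $w_\pm\ge-1$. Put

$$\Phi(\xi,\eta)=\sum_\pm\log\big(1+U(\xi)w_\pm(\eta)\big),\qquad\Psi(\eta)=\sum_\pm\log\big(1+w_\pm(\eta)\big).$$

Consider the quotient

$$\frac{a(\theta+(\xi,\eta))\,a(\theta)}{a(\theta+(\xi,0))\,a(\theta+(0,\eta))}.$$

At $\theta=(\pi,\pi)$ it equals $1-Y(\xi)Y(\eta)$. Since $(2-c)^2=4/3$, its product over the two points $(\pm\pi/2,t)$ equals $1+U(\xi)w_+(\eta)$. The other points of $\Theta$ are treated in the same way. Thus (5) gives

$$Z(N)=\frac2\pi\int_0^\infty\Big(-8\log\big(1-Y(Ns)Y(s)\big)+\Phi(Ns,s)+\Phi(s,Ns)\Big)\frac{ds}{s^2}.$$

We claim that $w_++w_-\ge0$. With $z=1-\cos\eta\ge0$, the product and the sum of the two numbers $2-\cos(t\pm\eta)$ are

$$p_1=\tfrac43+(4c-2)z+z^2,\qquad p_2=\tfrac4{\sqrt3}+2cz.$$

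The claim is equivalent to $\frac32p_1^2+2p_1-p_2^2\ge0$. This polynomial in $z$ has constant term zero. Its linear coefficient is $24c-12-16c/\sqrt3>0.47$, and its higher coefficients are positive. This proves the claim.

Concavity of the logarithm gives $\Phi(\xi,\eta)\ge U(\xi)\Psi(\eta)$. By the claim, it also gives

$$\Phi\ge\log\big(1+U^2(w_++w_-+w_+w_-)\big)\ge U^2\Psi .$$

Write $\langle F,H\rangle=\frac2\pi\int_0^\infty F(Ns)H(s)s^{-2}ds$. Using $-\log(1-y)\ge y+y^2/2$, we obtain

$$Z(N)\ge\big(8\langle Y,Y\rangle+4\langle Y^2,Y^2\rangle\big)+\langle U^2,\Psi\rangle+\langle\Psi,U\rangle . \tag{9}$$

*Step 2: Fourier coefficients.* Each function in (9) is even, periodic, square integrable over a period, and smooth near $0$, where it vanishes. Write it as $F(\xi)=\sum_{k\ge1}F_k(1-\cos k\xi)$, so that $\sum_kF_k$ is its mean. We have

$$\frac2\pi\int_0^\infty(1-\cos us)(1-\cos vs)\frac{ds}{s^2}=\min(u,v),$$

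and hence

$$\langle F,H\rangle=\sum_jF_jI_H(jN),\qquad I_H(u)=\sum_kH_k\min(k,u). \tag{10}$$

Termwise integration is justified by $L^2$ convergence over a period. The function $I_H$ is linear between integers, with slope $C_H(u)=\sum_{k>u}H_k$.

Let $\rho=3-2\sqrt2$ and $r=2-\sqrt3$. The Fourier series of $(B\pm\cos\xi)^{-1}$, of its square, and of $\log(B-\cos\xi)$ give the following formulas. For $k<u<k+1$,

$$C_Y(u)=(\sqrt2-1)(-\rho)^k,\qquad C_{Y^2}(u)=\big(1-\tfrac1{\sqrt2}\big)(2k+1)(-\rho)^k .$$

The odd coefficients of $U$ and $U^2$ vanish, and

$$U_{2j}=-\tfrac43\big(-\tfrac13\big)^j,\qquad(U^2)_{2j}=-\tfrac29(4j+1)\big(-\tfrac13\big)^j .$$

Finally, the factorization $4-4/(2-y)^2=4(1-y)(3-y)/(2-y)^2$ gives

$$\Psi_k=\frac4k\big(1-2r^k+\rho^k\big)\cos kt,\qquad\sum_k\Psi_k=2\log\frac{4r^2}\rho=1.03025\ldots$$

The following values, rounded to four decimals, follow from the Chebyshev recurrence for $\cos kt$.

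| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\Psi_k$ | 2.1493 | 0.7602 | −0.1546 | −0.6258 | −0.7566 | −0.6470 | −0.3964 | −0.1008 |
| $I_\Psi(k)$ | 1.0303 | −0.0888 | −1.9681 | −3.6928 | −4.7916 | −5.1339 | −4.8291 | −4.1280 |

*Step 3: the first term of (9).* For $F=Y$ and $F=Y^2$, we have $|C_F|\le C_F(0)$. Therefore (10) gives

$$\langle F,F\rangle=\int_0^\infty C_F(u/N)C_F(u)\,du\ge C_F(0)\Big(\int_0^NC_F-\int_N^\infty|C_F|\Big).$$

The right side is nondecreasing in $N$. For $1\le N\le2$, the resulting bound for the first term of (9) is

$$8\rho\Big(2-\frac1{1-\rho}\Big)+2\rho\Big(2-\frac{1+\rho}{(1-\rho)^2}\Big)>1.188 .$$

On $[2,3]$ this bound increases with slope $36\rho^3>0.181$. Hence the first term is at least

$$B_1(N)=1.188+0.181\min\big((N-2)_+,1\big).$$

*Step 4: the second term of (9).* Let $\psi$ equal $0$ on $(0,\rho)$, $-1$ on $(\rho,r)$, and $1$ on $(r,1)$. With $z=xe^{\iota t}$, we have $\Psi_k=4\operatorname{Re}\int_0^1z^k\psi(x)\,dx/x$. For integers $u\ge1$, it follows that

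$$I_\Psi(u)=4\operatorname{Re}\int_0^1\frac{z(1-z^u)}{(1-z)^2}\,\psi(x)\frac{dx}x .$$

Omitting $z^u$ gives the value

$$I_\infty=\frac{4\sqrt2}{3-c}-6=-3.37464\ldots$$

Since $|1-z|^2\ge2(1-c)x$, we have $|I_\Psi(u)-I_\infty|\le2/((1-c)u)<12.93/u$. Linear interpolation between integers $u\ge4$ enlarges this bound by a factor of at most $81/80$. Thus

$$|I_\Psi(u)-I_\infty|\le13.1/u\qquad\text{for all real }u\ge4. \tag{11}$$

The coefficients of $U^2$ satisfy

$$(U^2)_2=\tfrac{10}{27},\qquad\sum_{j\ge2}(U^2)_{2j}=-\tfrac4{27},\qquad\sum_{j\ge2}\frac{|(U^2)_{2j}|}j=\tfrac29\big(2+\log\tfrac32\big)-\tfrac{10}{27}<0.1642 .$$

By (10) and (11), the second term is at least

$$B_2(N)=\tfrac{10}{27}I_\Psi(2N)+0.499-\frac{1.076}N .$$

*Step 5: the third term of (9).* We have $I_U=\frac12-R$, where $R$ interpolates the values $R(2j)=\frac12(-\frac13)^j$, $j\ge0$, linearly. Hence

$$\langle\Psi,U\rangle=\tfrac12\sum_k\Psi_k-\sum_k\Psi_kR(kN).$$

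Note that $R\le\frac1{18}$ on $[2,\infty)$, $R\ge-\frac1{18}$ on $[3,\infty)$, and $R\ge-\frac1{54}$ on $[4,\infty)$. For $k\ge7$, we use $|\Psi_k|\le\frac47$ and $|R(kN)|\le\frac123^{-\lceil k/2\rceil}$. With the signs in the table, this gives

$$\sum_{k\ge2}\Psi_kR(kN)\le\frac{\Psi_2+|\Psi_3|}{18}+\frac{|\Psi_4|+|\Psi_5|+|\Psi_6|+4/7}{54}<0.099 .$$

So the third term is at least

$$B_3(N)=0.416-\Psi_1R(N).$$

*Step 6: conclusion.* The sum $B_1+B_2+B_3$ is concave between consecutive multiples of $1/2$. On $[1,4]$, it is therefore enough to check those points. For $N\ge4$, we use (11) and $R\le1/18$. All entries below are lower bounds.

| $N$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | $\ge4$ |
|---|---|---|---|---|---|---|---|---|
| $B_1$ | 1.188 | 1.188 | 1.188 | 1.278 | 1.369 | 1.369 | 1.369 | 1.369 |
| $B_2$ | −0.610 | −0.948 | −1.407 | −1.707 | −1.762 | −1.598 | −1.299 | −1.627 |
| $B_3$ | 0.057 | 0.416 | 0.774 | 0.654 | 0.535 | 0.416 | 0.296 | 0.296 |
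| Sum | 0.635 | 0.656 | 0.555 | 0.225 | 0.142 | 0.187 | 0.366 | 0.038 |

Thus $Z(N)>0$ for every $N\ge1$. ∎

We can now identify the optimal shape.

**Theorem 3.7.** *Let $P_n\subset\mathbb Z^2$ be convex patches with $|P_n|\to\infty$. Then*

$$\liminf_{n\to\infty}|P_n|^{1/2}\mu_{\rm opt}(P_n)\ge1-\frac1{\sqrt2}.$$

*Moreover, $|P_n|^{1/2}\mu_{\rm opt}(P_n)\to1-1/\sqrt2$ if and only if translates of $|P_n|^{-1/2}\operatorname{conv}(P_n)$ converge to $[0,1]^2$ in the Hausdorff metric.*

*Proof.* Put $L_n=|P_n|^{1/2}$, and consider any subsequence along which $L_n\mu_{\rm opt}(P_n)$ is bounded. By Theorem 3.3, $P_n$ meets at most $CL_n$ rows and columns. Some row and some column therefore contain at least $L_n/C$ points of $P_n$. So $\operatorname{conv}(P_n)$ contains a horizontal and a vertical segment, each of length at least $L_n/C-1$.

By Pick's theorem, the area of $\operatorname{conv}(P_n)$ is at most $L_n^2$. A convex set of height $H$ that contains a horizontal segment of length $\ell$ has area at least $\ell H/2$, and likewise with the directions exchanged. Hence the width and the height are $O(L_n)$, and the area is at least a constant times $L_n^2$.

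After lattice translations, Blaschke's selection theorem gives a further subsequence along which $L_n^{-1}\operatorname{conv}(P_n)$ converges to a convex body $K$. Since $|P_n|=L_n^2$, we have $|K|=1$. Let $W$ and $H$ be the width and the height of $K$. Theorem 3.4 and Lemma 3.6 give

$$\lim L_n\mu_{\rm opt}(P_n)\ge\frac12\int_{\partial K}\gamma(\nu)\,dS\ge\frac{2-\sqrt2}4\,(W+H)\ge\frac{2-\sqrt2}2\sqrt{WH}\ge1-\frac1{\sqrt2}.$$

Equality forces $W=H=1$, and then $K$ is an axis-parallel unit square. This proves the inequality and the "only if" part. The "if" part follows from Theorem 3.4 and the value $\operatorname{osc}\Sigma_Q=2-\sqrt2$. ∎

### 3.6 Patches with holes in 2D

Holes affect both of our main results.

**Theorem 3.8.** *In 2D, the ratio $\mu_{\rm opt}(P)|P|/|\partial P|$ can be arbitrarily small. Moreover, there are connected patches $P_n$ with $|P_n|\sim n^2$ and*

$$\lim_{n\to\infty}|P_n|^{1/2}\mu_{\rm opt}(P_n)<1-\frac1{\sqrt2}.$$

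*Proof.* Start with the $n\times n$ square and remove $O(n)$ clusters of bounded diameter. Place them at distance at least $n/4$ from the sides, and at mutual distances of order at least $\sqrt n$.

A walk started at the outer boundary reaches a cluster before exiting with probability $O(1/n)$. So the outer edges contribute $n\,a\,\Sigma_Q+o(n)$ to (2), as they do for the full square. By recurrence, a walk started next to a cluster exits through that cluster with probability $1-o(1)$. Each cluster therefore contributes, up to $o(1)$, what it would contribute alone in $\mathbb Z^2$. These estimates are uniform in $\theta$ and over the clusters.

Fix $\delta>0$. A single removed point contributes $-a(\theta)$. If we remove $\lfloor\delta n\rfloor$ single points, then $n(1-\lambda_{P_n})\to\Sigma_Q-\delta$, so $n\mu_{\rm opt}(P_n)\to1-1/\sqrt2$. On the other hand, $n|\partial P_n|/|P_n|\to4+4\delta$. Taking $\delta$ large proves the first claim.

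A removed pair $\{y,y+11e_j\}$ contributes $-2a(\theta)+\beta(2-2\cos11\theta_j)$. Here $\beta>0$ is the sum, over the neighbors of $y$, of the probability of reaching $y+11e_j$ before $y$. Remove $\lfloor\delta n\rfloor$ horizontal pairs and the same number of vertical pairs. Then

$$n(1-\lambda_{P_n})\to\Sigma_Q-4\delta+\delta\beta F,\qquad F(\theta)=\frac{a(11\theta)}{a(\theta)},$$

uniformly on $T^{\rm high}$.

At the three minimizers of $\Sigma_Q$, we have $F=1$. On its set of maximizers $\Theta$, we have

$$F=F_*:=\frac{2-\cos11t}{2-\cos t}<1,$$

because $\cos11t=0.9965\ldots>c$. By continuity and compactness,

$$\operatorname{osc}(\Sigma_Q+\delta\beta F)=2-\sqrt2-\delta\beta(1-F_*)+o(\delta)\qquad(\delta\to0).$$

A small fixed $\delta$ proves the second claim. ∎

**Remark 3.1.** The proof relies on recurrence in 2D, which takes effect only at a logarithmic rate. The perforated squares show that a geometric hypothesis is needed in Theorem 3.7. We do not propose them as practical smoothers.

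### 3.7 Extension to 3D and higher dimensions

Let $C_d=\frac12\operatorname{osc}\Sigma_Q$ be the limit of $|P|^{1/d}\mu_{\rm opt}$ for cubes. Evaluating (8) at $(\pi/2,0,\dots,0)$ and at $(\pi,\dots,\pi)$ gives

$$C_d\ge\tfrac12\sqrt{d-1}\,\big(\sqrt{3(d-1)}-\sqrt d\big). \tag{12}$$

For $d=3$, concavity gives $\sum_jg(a-a_j)\le3g(2a/3)\le4a$ on $T^{\rm high}$. The inequality $g(u)\ge\sqrt{3/2}\,u$ on $[0,8]$ gives $\sum_jg(a-a_j)\ge\sqrt6\,a$. Hence $0.50<C_3<0.78$. The constant for diamonds is approximately $1.651$, so large cubes are better than large diamonds in 3D.

This ranking eventually reverses. By Theorem 3.5 and $d!>(d/e)^d$, the constant for diamonds is less than $e\sqrt{(d-1)/2}$. That is smaller than the right side of (12) for all $d\ge31$. The optimality of the square in Theorem 3.7 therefore does not extend to cubes in every dimension.

## 4 Numerical illustration

Theorem 3.4 predicts that, for the $n\times n$ square,

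$$J_n=n^2\big(\lambda_P(\pi,\pi)-\lambda_P(\pi/2,t)\big)$$

satisfies $J_n/n\to2-\sqrt2\approx0.586$. Table 2 gives values obtained directly from $A_P^{-1}$.

**Table 2.** The quantity $J_n$ for the smallest squares.

| $n$ | 1 | 2 | 3 |
|---|---|---|---|
| $J_n$ | 1.423 | 1.988 | 2.563 |
| $J_n-J_{n-1}$ | | 0.566 | 0.575 |

The increments are already close to the predicted slope, but the lower-order terms are substantial. For the element-wise and vertex-wise patches of [2], the values of $|P|^{1/2}\mu_{\rm opt}$ are $0.560$ and $0.875$, compared with the limits $0.293$ and $1$. Table 1 should therefore not be used to predict the smoothing factors of very small patches. We have not run solver experiments.

## 5 Conclusions

For the finite difference Laplacian with natural weights and maximal overlap, the optimal smoothing factor of additive Vanka relaxation is governed by the boundary of the patch. It is comparable to the surface-to-volume ratio for all patches when $d\ge3$, and for patches without holes when $d=2$. The quadratic decay for intervals is special to 1D. Among convex patches in 2D, the square is the unique asymptotically optimal shape, with constant $1-1/\sqrt2$.

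We have not determined whether the cube is the best convex shape in 3D, or whether the square remains optimal among all planar patches without holes. Two-grid convergence factors and nonuniform weights also lie outside the present analysis.
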